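# Dynamic Windows Scheduling with One Extra Station and Constant Reallocation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients join and leave a system of identical stations. A client of laxity $w$ has weight $1/w$ and must transmit to its station at least once in every $w$ time slots. It may be reallocated, which restarts its laxity clock, at a cost equal to its weight. Earlier protocols trade station usage against reallocation cost. We show that this trade-off essentially disappears when each transmission occupies a whole station (Windows Scheduling) and reallocations are charged to arrivals as well as departures. For arbitrary integer laxities, a deterministic polynomial-time protocol always uses at most one station more than the current optimum. Each of its reallocation events costs at most a (very large) absolute constant times the weight that arrived or departed since the previous event. For deterministic protocols, the extra station, the restart of the clock and the charge to arrivals are all necessary. We also treat clients that share the bandwidth of a station, with constant amortized reallocation ratio. There we obtain constant additive overhead for power-of-two bandwidths. For arbitrary bandwidths we obtain an asymptotic station ratio arbitrarily close to the best possible, which is about 1.3871.

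## 1 Introduction

Many systems collect data from mobile devices through fixed access points. Each device, or *client*, is present for a period that is not known in advance. During that period it must report regularly to a *station*, and the longest allowed gap between its reports is its *laxity*. An operator wants to keep few stations active. As clients come and go, this requires moving some of them, and every move disturbs the client concerned.

Halper, Mosteiro, Rossikova and Wong [15] formalized this as *Station Assignment with Reallocation* (SA). Moving a client of laxity $w$ costs $1/w$, and station usage is compared with the optimum for the clients present at that moment. The special case in which a station receives only one transmission per slot is *Windows Scheduling* (WS). The question behind their work is how close to the optimum a protocol can stay while its reallocation cost remains proportional to the change in the input.

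We answer this question for WS with arbitrary integer laxities, counting both arrivals and departures as change. One extra station is necessary and sufficient.

**Previous work.** Let $H$ be the sum of the reciprocal laxities, which is a lower bound on the number of stations in WS. For a static set of clients, Bar-Noy and Ladner [2] use $H+O(\log H)$ stations. For online arrivals without reallocation, Bar-Noy, Ladner and Tamir [3] use $H+O(\sqrt H)$ stations and show that $H+\Omega(\log H)$ are necessary. Chan and Wong [6] allow departures and compare against peak load.

Farach-Colton, Leal, Mosteiro and Thraves [10] introduced reallocation and the comparison against current load. For laxities that are powers of two, they obtain logarithmic additive overhead with a constant number of moves, amortized over arrivals and departures.

Halper et al. [15] introduced the weighted cost and measured each reallocation event against the weight of the departures alone. For WS with power-of-two laxities up to $w_{\max}$, their guarantees range from $O(\log w_{\max})$ extra stations with constant reallocation ratio to $O(\log\log w_{\max})$ extra stations with ratio $O(\sqrt{w_{\max}})$. Arbitrary laxities and bandwidths cost them a further factor of 4 in station usage.

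WS on one station is the pinwheel problem [16], which is NP-hard [19]. A set of clients fits on one station if $H\le 5/6$ [18], or if $H\le1$ and there are only two distinct laxities [17]. If all laxities are at least $u$, then $H\le 1-3/\sqrt u$ suffices [13], and this was recently improved to $1-O(\log^3u/u)$ [12]. These results concern static sets.

**SA and other assignment problems.** Reallocation proportional to the size of the change was studied for makespan scheduling in [20] and for bin packing in [9, 5]. These works obtain ratio $1+\varepsilon$ with a migration factor that grows as $\varepsilon$ decreases. For bin packing this growth is unavoidable, even in the amortized sense [14]. WS behaves differently: one fixed factor gives additive error one. When all laxities equal 1, SA is fully dynamic bin packing with unit movement costs. Its optimal asymptotic ratio under constant recourse is a constant $\alpha^*\approx1.3871$ [1, 14].

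## 2 Our Results

All protocols in this paper are deterministic, and laxities are arbitrary positive integers. As in [15], the laxity of a client may be stretched when it is reallocated.

- We present a WS protocol, *Staged Reallocation* (SR), that always uses at most $\mathrm{OPT}+1$ stations and at most $H+O(1)$ stations. Each reallocation event costs $O(1)$ times the weight that arrived or departed since the previous event (Theorem 1).
- We show that the relaxations in this statement are needed. Using only $\mathrm{OPT}$ stations has unbounded reallocation ratio (Lemma 1). Never stretching a laxity forces an unbounded station ratio (Lemma 2). Charging departures alone forces unbounded additive overhead, by [3].
- For static WS with each client bound to one station, we obtain $\mathrm{OPT}\le H+O(1)$ and a polynomial-time algorithm with additive error one (Corollary 1).
- For SA with constant amortized reallocation ratio, we obtain $\mathrm{OPT}+O(1)$ stations if all bandwidths are powers of $1/2$. For arbitrary bandwidths we obtain $(\alpha^*+\varepsilon)\mathrm{OPT}+O_\varepsilon(1)$ stations, and $\alpha^*$ cannot be lowered (Theorem 2).

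The constants are very large. The results determine what is achievable, but SR is not a practical protocol.

## 3 Definitions

**Model.** Time is slotted. Arrivals and departures, together called *updates*, happen between slots and are not announced. Client $c$ has an integer laxity $w_c\ge1$ and a bandwidth $b_c\in(0,1]$. Each active client is assigned to one station. The clients transmitting to a station in one slot must have total bandwidth at most 1. In WS every $b_c$ equals 1. We assume WS in Sections 4 and 5 until Theorem 2.

**Notation.** Let $C(t)$ be the set of clients active in slot $t$, and let $S(t)$ be the number of stations with clients assigned. The *weight* of a set $X$ is $h(X)=\sum_{c\in X}1/w_c$, and its *volume* is $V(X)=\sum_{c\in X}b_c/w_c$. In WS, the *waste* of a station is 1 minus the weight of its clients. Thus the number of stations equals total weight plus total waste. Logarithms written $\log$ are binary.

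**Problem.** A set of clients is *feasible* if one station can serve it forever, with each client $c$ transmitting in every $w_c$ consecutive slots. Let $\mathrm{OPT}(X)$ be the least number of feasible sets that partition $X$.

The *state graph* of a set has a node for each vector of times since the last transmissions, with the entry of $c$ in $\{0,\dots,w_c-1\}$. It has an arc for each legal use of one slot. Schedules are infinite walks in this finite graph, so every feasible set has a periodic schedule [16]. In particular, $V(X)\le\mathrm{OPT}(X)$.

**Algorithms.** Between slots, a protocol may *reallocate* a client $c$ at cost $1/w_c$. This restarts the clock of $c$ and may change its station. Client $c$ must transmit in any $w_c$ consecutive slots in which it is active and between which it is not reallocated. The order of transmissions within a station may be adapted freely as long as this condition holds. In [15], a restart that does not change the station is free. We charge for it, which only strengthens the upper bounds.

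**Performance Metric.** The reallocations made just before one slot form a *reallocation event*. Let $\mathcal R(t)$ be the cost paid just before slot $t$, and let $\mathcal U(t)$ be the total weight of the updates since the previous event. A protocol has *reallocation ratio* $\beta$ if
$$\mathcal R(t)\le\beta\,\mathcal U(t)\qquad\text{for all }t.$$
This is the event-by-event metric of [15], except that $\mathcal U$ also counts arrivals. A protocol has *amortized* ratio $\beta$ if its total cost so far never exceeds $\beta$ times the total weight of the updates so far. The first property implies the second.

## 4 Algorithms

Fix a sufficiently large absolute constant $j_0$, and let $W=2^{j_0}$ and $G=W!$. A client is *heavy* if its laxity is below $W$, and *light* otherwise. A light client has *scale* $j$ if its laxity lies in $[2^j,2^{j+1})$.

Light clients pass through three stages, each of which seats clients on almost full stations and hands on the rest. The weight left in scale $j$ drops to roughly $2^j$, then $2^{0.55j}$, then $2^{0.3j}$. What remains is small enough for a *pool* of stations that mix all scales. The total waste for light clients will be below $7/5$. Heavy clients are seated with no waste, except in a bounded number of stations, the *core*, which is optimized by enumeration. We first describe four tools.

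**Dispatchers.** A dispatcher has accounts $i=1,2,\dots$. It receives finite batches of nonnegative deposits and issues unit *tokens* to the accounts. This is an online form of chairman assignment [7], and we use it to spread work over time as in [8].

The accounts are the leaves of a binary tree. The tree has an infinite path from the root, with nodes numbered $r=0,1,\dots$. The other child of node $r$ is the root of a complete binary tree with leaves $2^r,\dots,2^{r+1}-1$. Account $i$ therefore has depth $\lambda_i-2$, where
$$\lambda_i=2\lfloor\log i\rfloor+3.$$
The *balance* of a node is the sum of the deposits minus the number of tokens, over the accounts below it. After each batch, while the root has balance at least 1, the dispatcher follows a path of nodes with positive balance down to an account and gives that account a token.

**Grouping.** Suppose objects of kinds $i=1,2,\dots$ are inserted and deleted in steps, and objects of kind $i$ are to be kept in groups of exactly $s_i$. Let $x_i$ be their number divided by $s_i$. We keep a dispatcher and integers $y_i$, initially 0.

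In a step, each update of kind $i$ deposits $1/s_i$ in account $i$. Each token for $i$ moves $y_i$ one unit towards the new value of $x_i$ if $|y_i-x_i|\ge1$, and otherwise does nothing. We keep exactly $\max\{0,\,y_i-\lambda_i-1\}$ groups of kind $i$. To do so, we dissolve surplus groups, replace the deleted members of surviving groups, and form any new groups. Objects outside groups are *spare*.

**Flexible stations.** A flexible station serves a changing set of clients with large laxities. Clients with $q^3\le w_c<(q+1)^3$ form queue $q$, of length $n_q$. In each slot, every nonempty queue $q$ deposits
$$\mu_q=(n_q+\lambda_q)/q^3$$
in account $q$ of the station's dispatcher. If a nonempty queue gets a token, its front client transmits and goes to the back.

A new client joins the back of its queue. When a client other than the front one is removed, the front client is restarted and takes its place in the queue.

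**Frames.** Fix a scale $j$, a power of two $N\le2^j$, and a positive integer $k\le\sqrt N$. Put $g=2^j/N$. As in [2], we round laxities to their leading bits: the *mantissa* of a client is $m=\lfloor w_c/g\rfloor\in[N,2N)$. Write
$$m=k\ell_m+r_m,\qquad 0\le r_m<k\le\ell_m,\qquad \theta_m=r_m/m\in[0,k/N).$$
A *bundle* is a set of $g\ell_m$ clients with mantissa $m$. Its *cell* is $\lfloor\theta_mN^2/k^2\rfloor$, so there are at most $\lceil N/k\rceil$ cells. A *frame* is a station built from $k+1$ bundles of the same cell. One bundle with the least value $\theta$ of $\theta_m$ is the *leader*, and each of the other $k$ bundles occupies a *lane*.

In each slot the frame adds the current $\theta$ to a counter. The slot is *marked* if the integer part of the counter increases. Unmarked slots are dealt cyclically to the $k$ lanes, and each lane serves its clients cyclically. Marked slots cyclically serve $gr_m$ chosen clients of the leader, where $m$ is its mantissa. The other clients of the leader are not seated in the frame. The marking is the classical schedule for two laxities [17, 18]. Its role here is to recover the slots that the lanes would lose to rounding.

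A client can be replaced by another of the same mantissa, which inherits its seat if it has one. A bundle can be replaced by another of the same cell. The new bundle takes the old one's position, and the leader is then exchanged with a bundle of least $\theta_m$ if necessary. This reseats at most one bundle besides the new one.

**Stages.** The input of a stage is a set of light clients that changes in *steps*, each with updates of total weight at most 1. The clients that the stage does not seat form its *residue*.

*Stage 1* groups clients by laxity, with $s_w=w$. Each group gets a station and is served cyclically.

*Stages 2 and 3* use frames, with the following parameters in scale $j$.

| | $k$ | $N$ |
|---|---|---|
| Stage 2 | $\lfloor2^{0.45j}\rfloor$ | $2^j$ |
| Stage 3 | $2^{\lceil0.3j\rceil}$ | $k^2$ |

In each of these two stages, every scale has its own grouping of clients into bundles, with mantissas as kinds. One further grouping, common to all scales, collects bundles into frames. There, a bundle of scale $j$ and cell $e$ has kind $2^j+e$.

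The residue of each stage is the input of the next, and the residue of Stage 3 is the input of the pool. A change of weight $U$ is passed on as at most $2U+2$ steps, with deletions first. Every intermediate input is then a subset of either the old set or the new set, so upper bounds on weights remain valid throughout.

**The pool.** Let $a_j=\lceil2^{0.32j}\rceil$. The pool is a sequence of flexible stations, divided into consecutive *blocks* $j=j_0,j_0+1,\dots$ of $2a_j$ stations each. A station of block $j$ accepts clients of scale at least $j$, up to the weight limit $1-4\cdot2^{-j/3}$. The limit of the very first station is lowered by a further $1/W$, which is reserved for newcomers. When the input is $X$, the first $\lceil h(X)+1/5\rceil$ stations are open.

Scale $j$ is *anchored* if at least $a_j$ stations of block $j$ are open. A client of an unanchored scale is *free*, and every open station accepts its scale. A client of an anchored scale $j$ that is seated outside block $j$ is a *stray*. A step is processed as follows.

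1. Remove the deleted clients and adjust the number of open stations. Put the inserted clients, and the clients of any closed station, on a waiting list. Then move strays to the list until their weight reaches 1 or none is left.
2. While a client $c$ of an anchored scale $j$ is waiting, choose an open station of block $j$ whose clients of scale $j$ weigh at most $1/2$. Evict clients of larger scale to the waiting list until $c$ fits, and seat $c$.
3. Seat each waiting free client in any open station where it fits.

**Cores.** A *core* of $X$ is a family of at most $G$ disjoint feasible subsets of $X$ with the following property: for every $w<W$, the number of clients of laxity $w$ outside the family is divisible by $w$. Its waste is the number of its sets minus their total weight. Let $\omega(X)$ be the least waste of a core of $X$.

> **Algorithm 1: Staged Reallocation.** Before slot $t$, let $U$ be the weight of the updates since the last *round*. The start of the execution counts as a round with no clients.
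>
> **If $U<1/W$:** put each new client in the first pool station. Keep departed clients as placeholders whose slots go unused.
>
> **Otherwise, perform a round:**
> 1. Remove the newcomers from the first pool station.
> 2. Compute a core of $C(t)$ with waste at most $\omega(C(t))+1/5$. Give each of its sets a station, replacing the previous core.
> 3. For each $w<W$, seat the non-core clients of laxity $w$ on cyclic stations with exactly $w$ clients each. Keep as many of the existing such stations as possible, and leave their remaining clients in place.
> 4. Pass the change in the set of light non-core clients since the last round to Stage 1, and on through Stages 2 and 3 to the pool.

## 5 Analysis

We begin with the negative results, which explain the form of the main theorem.

**Lemma 1.** *No deterministic WS protocol with finite amortized reallocation ratio satisfies $S(t)\le\mathrm{OPT}(C(t))$ at all times.*

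*Proof.* Let $p<q$ be odd primes. The following clients are always present:

- a set $A$ of $pq$ clients of laxity $2pq$;
- a set $B$ of $p-2$ clients of laxity $2p$;
- $q-2$ clients of laxity $2q$, and one client of laxity 2.

State P adds one client of laxity $p$ and two of laxity $2q$. State Q instead adds one client of laxity $q$ and two of laxity $2p$. Both states have weight 2.

In state P, the clients whose laxity is divisible by $p$ have weight 1 and are feasible. Indeed, among the residues modulo $2p$, give $0$ and $p$ to the client of laxity $p$, and one residue to each client of $B$. Share each of the other $p$ residues among $q$ clients of $A$. The remaining clients are feasible too, with the client of laxity 2 on the even slots and the others on the odd slots. Hence $\mathrm{OPT}=2$.

This is the only optimal partition. Both parts must have weight 1, so in a periodic schedule all gaps of each client equal its laxity. By the Chinese remainder theorem, no part contains two coprime laxities. The part containing laxity $p$ therefore consists of exactly the multiples of $p$, and so $A$ and $B$ share a station. Symmetrically, in state Q one station holds exactly the multiples of $q$, and so $A$ and $B$ are on different stations.

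If a state is held forever, the protocol eventually stops reallocating, because its budget is finite. From then on each station holds a feasible set. The adversary waits for that moment, switches state, and repeats. Each switch has weight below $4/p$ and forces all of $A$ or all of $B$ to move, at cost at least $1/2-1/p$. The amortized ratio is thus at least $(p-2)/8$, and $p$ is arbitrary. ∎

**Lemma 2.** *Suppose a deterministic WS protocol honors every laxity even across reallocations. If $S(t)\le\alpha\,\mathrm{OPT}(C(t))$ on all inputs whose weight never exceeds the positive integer $H$, then $\alpha\ge\ln(H+1)$, whatever the reallocation cost.*

*Proof.* Let $Hw$ clients of laxity $w>\alpha$ arrive. After $w$ slots, let each depart immediately after its next transmission. When $x$ clients remain, $\mathrm{OPT}=\lceil x/w\rceil$, so at most $\alpha(x+w)/w$ of them transmit in the next slot. Hence $x+w$ retains at least a fraction $1-\alpha/w$ of its value in each slot. After $w$ further slots we must have $x=0$. Thus $w\ge(H+1)w(1-\alpha/w)^w$, and the claim follows as $w\to\infty$. ∎

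Charging arrivals is also necessary. A protocol that charges only departures cannot reallocate on an input without departures. It is then an online bin packing algorithm for unit fractions, and every deterministic such algorithm uses $H+\Omega(\log H)$ bins on some inputs of arbitrarily large weight $H$ [3]. By Corollary 1 below, this is $\mathrm{OPT}+\Omega(\log H)$.

We now analyze the four tools.

**Lemma 3.** *After every batch, the balance $\phi_i$ of account $i$ of a dispatcher satisfies $-1<\phi_i<\lambda_i-1$. A batch with total deposit $D$ produces at most $\lceil D\rceil$ tokens.*

*Proof.* An internal node with positive balance has a child with positive balance. Only finitely many nodes have ever received a deposit, so each token reaches an account. Tokens pass only through nodes with positive balance, so all balances stay above $-1$.

After each batch the root balance lies in $[0,1)$, which gives the bound on the number of tokens. The balance of a child is that of its parent minus that of its sibling, and is therefore less than the parent's balance plus 1. So a node of depth $d$ has balance below $d+1$. ∎

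**Lemma 4.** *Grouping is well defined and leaves fewer than $(2\lambda_i+2)s_i$ spare objects of kind $i$. A step with $u_i$ updates of each kind $i$ forms or dissolves at most $\lceil\sum_iu_i/s_i\rceil$ groups.*

*Proof.* We claim that $|y_i-x_i|<\lambda_i+1$ after each step. Consider the most recent step after which this distance was below 1, or the start if there is none. Since then, updates have increased the distance by at most the deposits in account $i$, and every token for $i$ has decreased it by 1. By Lemma 3, deposits minus tokens over this period are less than $\lambda_i$. This proves the claim.

It follows that the prescribed number of groups is at most $x_i$ and more than $x_i-2\lambda_i-2$. Each token changes that number by at most one, so Lemma 3 gives the last statement. ∎

**Lemma 5.** *Let $u$ be sufficiently large. A flexible station honors all laxities if its clients always have laxity at least $u$ and total weight at most $1-4u^{-1/3}$. An insertion restarts no other client. Removing a client $c$ restarts weight at most $2/w_c$.*

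*Proof.* Let $q_0=\lfloor u^{1/3}\rfloor$. Laxities within a queue differ by a factor of at most $(1+1/q_0)^3\le2$, which gives the bound on restarts. For large $u$, the deposits in one slot total at most
$$(1+1/q_0)^3(1-4u^{-1/3})+\sum_{q\ge q_0}\lambda_q/q^3\le1,$$
because the last sum is $O(q_0^{-2}\log q_0)$. So at most one token is issued per slot.

Give each client in queue $q$ a timer $d$. It is set to $q^3$ when the client joins the back of the queue, and it decreases by 1 in each slot in which the client does not transmit. A restarted client inherits the timer of the client it replaces. We claim that, between slots, the client in position $p$ (the front being position 1) satisfies
$$p+\lambda_q-1-\phi_q\le d\,\mu_q.\tag{1}$$
The left side is positive by Lemma 3. So (1) gives $d>0$, and no client goes $q^3\le w_c$ slots without transmitting or being restarted. It remains to check that (1) is preserved.

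- A client joining the back has $p=n_q$ and $d\mu_q=n_q+\lambda_q$. So (1) holds for it because $\phi_q>-1$.
- An insertion increases the right side for the other clients.
- A removal shifts every remaining position, with its timer, forward by one. The left side falls by 1 and the right side falls by $d/q^3\le1$.
- In a slot, the deposit lowers the left side by $\mu_q$, and the timer lowers the right side by $\mu_q$. A token for the queue lowers both $p$ and $\phi_q$ by 1 for each client that does not transmit. ∎

**Lemma 6.** *A bundle has weight between $1/(2k)$ and $1/k$. A frame honors the laxity of each seated client for as long as that client keeps its seat. Its waste is at most $k^2/N^2$ if $N=2^j$, and at most $k^2/N^2+1/N$ in general.*

*Proof.* A client with mantissa $m$ satisfies
$$k\cdot g\ell_m\le gm\le w_c<g(m+1)\le2k\cdot g\ell_m,\tag{2}$$
which gives the first claim.

Consider $gm$ consecutive slots during which a bundle of mantissa $m$ stays in one lane. Leaders may change, but $\theta\le\theta_m$ throughout. The counter grows by at most the integer $gr_m$, so at most $gr_m$ slots are marked. At least $gk\ell_m$ slots are unmarked, the lane receives at least $g\ell_m$ of them, and each of its seats is served. If instead the bundle is the leader throughout, then exactly $gr_m$ slots are marked, and again each of its seats is served. Since $gm\le w_c$, the laxities are honored.

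Let $m_1,\dots,m_k$ be the mantissas in the lanes. If every laxity were exactly $g$ times its mantissa, the seated weight would be
$$\theta+\sum_{i=1}^k\frac{\ell_{m_i}}{m_i}=1-\frac1k\sum_{i=1}^k(\theta_{m_i}-\theta)\ge1-\frac{k^2}{N^2},$$
since all the bundles lie in one cell. When $g=1$ this is the true weight. In general the true weight is at least $1-1/N$ times as large. ∎

The *work* of a step is the total weight of the clients that it seats, unseats, reseats or restarts. A step changes the residue of a stage by weight at most 1 plus its work. In the next two lemmas, the implied constants do not depend on $j_0$.

**Lemma 7.** *Each stage does $O(1)$ work per step. For sufficiently large $j_0$, the three stages together waste at most $1/5$, and the residue of Stage 3 has weight at most $2^{0.31j}$ in each scale $j$.*

*Proof.* Every kind used in scale $j$ has index below $2^{j+1}$, so its $\lambda$ is $O(j)$.

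By Lemma 4, a step of Stage 1 forms or dissolves at most one station. It also replaces clients of weight at most 1. This stage wastes nothing, and its residue in scale $j$ weighs $O(j2^j)$.

Now consider Stage 2 or 3, and write $k_j$ for its parameter $k$ in scale $j$. Suppose a step has updates of weight $U_j$ in scale $j$. Replacements of single clients take $O(1)$ work, since clients of one scale differ in weight by a factor below 2. By (2) and Lemma 4, at most $2k_jU_j+1$ bundles of scale $j$ are formed or dissolved. Each of these causes at most one replacement in a surviving frame, which takes $O(1/k_j)$ work. Each also deposits $1/(k_j+1)$ in the grouping of frames. Since
$$\sum_j\frac{2k_jU_j+1}{k_j}\le2+\sum_j\frac1{k_j}=O(1),$$
the replacements take $O(1)$ work in total, and $O(1)$ frames are formed or dissolved. So the step takes $O(1)$ work.

Let $P$ bound the input weight in scale $j$. The bundles of a frame weigh more than $1/2$, so there are at most $2P$ frames of this scale. The residue in this scale has three parts:

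- spare clients, of weight $O(j/k)$ for each of $N$ mantissas;
- spare bundles, of weight $O(j)$ for each of $O(N/k)$ cells;
- unseated clients of leaders, of weight at most $1/k$ per frame.

Its weight is therefore $O((jN+P)/k)$. Together with Lemma 6, this gives the following bounds for scale $j$.

| | Input weight | Waste per frame | Total waste | Residue weight |
|---|---|---|---|---|
| Stage 2 | $O(j2^j)$ | $\le2^{-1.1j}$ | $O(j2^{-0.1j})$ | $O(j2^{0.55j})$ |
| Stage 3 | $O(j2^{0.55j})$ | $\le2\cdot2^{-0.6j}$ | $O(j2^{-0.05j})$ | $O(j2^{0.3j})$ |

The total wastes are summable over $j$, so both remaining claims hold when $j_0$ is large. ∎

**Lemma 8.** *Let $j_0$ be sufficiently large, and suppose the input $X$ of the pool always has weight at most $2^{0.31j}$ in each scale $j$. Then the pool seats all of $X$ on fewer than $h(X)+6/5$ stations, with $O(1)$ work per step.*

*Proof.* Since $0.31<0.32<1/3$, we can choose $j_0$ so that Lemma 5 applies for all $u\ge W$, and
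$$2^{0.31j}\le a_j/2\ \text{ for all }j\ge j_0,\qquad \frac1W+\sum_{j\ge j_0}10\,a_j2^{-j/3}\le\frac15.\tag{3}$$
Every weight limit is then at least $4/5$, and every light client weighs at most $1/5$.

*All clients are seated.* An anchored scale $j$ has at least $a_j$ open stations in its block and weight at most $a_j/2$. So the station required in item 2 exists. Its other clients have larger scale, and evicting all of them would make room for $c$.

Suppose that a free client fits nowhere in item 3. Its scale is at least the block index of every open station. So each open station of block $j$ is within $2^{-j}\le2^{-j/3}$ of its limit. By (3), the seated weight then exceeds $\lceil h(X)+1/5\rceil-1/5\ge h(X)$, a contradiction.

*All strays have the largest anchored scale.* The anchored scales form an initial segment, and the number of open stations changes by at most one per step. Strays of scale $j$ arise only at a moment when $j$ becomes anchored. So a first violation of the claim occurs when some scale $j+1$ becomes anchored while a stray $c$ of scale $j$ remains.

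At least $a_j$ steps have been completed since $j$ last became anchored, and $c$ has been a stray throughout. During those steps the claim held, so all strays had scale $j$. Since $c$ was left in place, each step removed strays of weight at least 1. But their initial weight was at most $a_j/2$, a contradiction.

*Work.* After item 1 the waiting list weighs at most 4. Seating a client $c$ evicts weight below $2/w_c$, because each evicted client is lighter than $c$. An evicted client is either free or a stray. A stray has the largest anchored scale, so it evicts only free clients, and free clients evict nobody. The total weight passing through the list is therefore at most $4(1+2+4)$. By Lemma 5, each removal from a station restarts at most twice the weight removed. ∎

The next lemma shows that a bounded number of stations accounts for all the waste that the heavy clients force. It plays the role that sensitivity of integer programs plays in [20, 9].

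**Lemma 9.** *For every $X$, we have $\omega(X)\le\min\{\mathrm{OPT}(X)-h(X),\,W\}$.*

*Proof.* Start with an optimal partition, which has waste $\mathrm{OPT}(X)-h(X)$. Map each of its sets to the group $\prod_{w<W}\mathbb Z/w\mathbb Z$ by counting the clients of each heavy laxity. This group has at most $G$ elements. While the family has more than $G$ sets, two of its prefix sums coincide, and we discard the sets between them. The result is a core. Every discarded set has nonnegative waste, which gives the first bound.

For the second bound, use one set for each $w<W$, holding the clients of laxity $w$ that are left over after forming groups of $w$. ∎

To find a good core, we adapt the separation of laxities and the enumeration used in the pinwheel approximation scheme of Kleinberg and Mishra [19].

**Lemma 10.** *A core of $X$ with waste at most $\omega(X)+1/5$ can be computed in polynomial time. Its schedules can be generated in polynomial time per slot.*

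*Proof.* Let $\eta=1/(5(2G+1))$ and $r=G/\eta$. We choose constants $W=L_0<L_1<\dots<L_r$, each sufficiently large in terms of $\eta$ and its predecessor.

Let $F$ be feasible with all laxities below $L_i$. Then $|F|<L_i$, and its state graph has at most $L_i^{L_i}$ nodes. Let $\iota(F)$ be the largest fraction of idle slots on a closed walk in this graph. It is attained on a simple cycle, of some length $p\le L_i^{L_i}$. For a set $T$ disjoint from $F$, we claim the following.

(a) If $F\cup T$ is feasible, then $h(T)\le\iota(F)$.

(b) If all laxities in $T$ are at least $L_{i+1}$ and $h(T)\le\iota(F)-\eta$, then $F\cup T$ is feasible.

For (a), take a periodic schedule and make the slots of $T$ idle. For (b), repeat the best cycle for $F$, and write $\iota=\iota(F)\ge\eta$. For $w\ge L_{i+1}$, any $w$ consecutive slots contain at least
$$w'=\iota p\lfloor w/p\rfloor\ge\iota w(1-p/L_{i+1})$$
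idle slots. Run a flexible station on the idle slots, replacing each laxity $w$ in $T$ by $w'$. If $L_{i+1}$ is large enough, the new laxities are at least $\eta L_{i+1}/2$ and their weight is at most $(1-\eta)/(1-p/L_{i+1})\le1-\eta/2$. Lemma 5 then applies, which proves (b).

The algorithm tries every $i<r$ and every list of at most $G$ feasible multisets of laxities below $L_i$. There are constantly many choices. It keeps those that can be realized as disjoint subsets $F_1,F_2,\dots$ of $X$ and that satisfy the divisibility condition. It then considers the clients of laxity at least $L_{i+1}$ one at a time. Each is added, if possible, to a set $F_s$ whose total added weight stays at most $\iota(F_s)-\eta$. By (b) the outcome is a core. The algorithm returns the best outcome.

Fix an optimal core. Its weight is at most $G$, so for some $i<r$ its clients with laxity in $[L_i,L_{i+1})$ weigh at most $\eta$. Consider the trial with this $i$ that matches the laxities below $L_i$ in this core. Either all clients of laxity at least $L_{i+1}$ are added, or every $F_s$ receives weight at least $\iota(F_s)-\eta-1/L_{i+1}\ge\iota(F_s)-2\eta$. In both cases, by (a), the added weight is at least the weight of such clients in the optimal core minus $2G\eta$. The waste is therefore at most $\omega(X)+(2G+1)\eta$. ∎

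**Theorem 1.** *There are absolute constants $\beta$ and $K$ such that, on every WS input with integer laxities, SR has reallocation ratio $\beta$ (charged to arrivals and departures) and satisfies*
$$S(t)\le\min\{\mathrm{OPT}(C(t))+1,\ h(C(t))+K\}\qquad\text{for all }t.$$
*SR is deterministic, and its time per slot is polynomial in the length of the input received so far.*

*Proof.* *Laxities.* The updates between two rounds weigh less than $1/W$ in total. So they involve only light clients, and the newcomers fit in the reserve of the first pool station. By Lemma 5 they disturb nobody. In a round, every client is seated in the core, on a cyclic station, in a frame or in the pool. Its laxity is honored until it is reseated or restarted. This is clear for cyclic stations and follows from Lemmas 10, 6 and 5 in the other cases. We count every such reseating or restart as a reallocation.

*Station usage.* Let $X=C(t)$, and let $X_0$ be the active set at the last round. After that round the core wastes at most $\omega(X_0)+1/5$, and the stations of item 3 of Algorithm 1 waste nothing. The stages waste at most $1/5$ by Lemma 7, and the open pool stations waste less than $6/5$ by Lemma 8. No station is opened between rounds. Hence
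$$S(t)<h(X_0)+\omega(X_0)+8/5.$$
We have $h(X_0)\le h(X)+1/W$. Moreover, $X$ and $X_0$ have the same heavy clients, so deleting the newcomers from a core of $X$ gives a core of $X_0$. Thus $\omega(X_0)\le\omega(X)+1/W$. Since $1/W\le1/5$,
$$S(t)<h(X)+\omega(X)+2.$$
By Lemma 9, $S(t)<h(X)+W+2$ and $S(t)<\mathrm{OPT}(X)+2$. We take $K=W+2$. Both sides of the last inequality are integers, so $S(t)\le\mathrm{OPT}(X)+1$.

*Reallocation cost.* Reallocations occur only in rounds. Consider a round triggered by updates of weight $U$, so that $1/W\le U\le\mathcal U(t)$. Item 1 costs $O(1)$ and item 2 costs at most $G$. The set of non-core clients changes by weight at most $U+2G$.

Item 3 seats only the clients new to that set and the clients of closed stations. The number of closed stations is at most the weight that left the set. So item 3 costs at most $U+2G$.

Item 4 gives $O(U+G)$ steps to Stage 1. By Lemma 7, each step of a stage takes $O(1)$ work and causes $O(1)$ steps of the next stage or of the pool. With Lemma 8, item 4 costs $O(U+G)$. Altogether,
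$$\mathcal R(t)=O(U+G)=O(WG)\cdot\mathcal U(t).$$

*Running time.* A dispatcher stores only the paths to accounts that have received deposits, and frame counters are stored modulo 1. All denominators divide products of numbers determined by the laxities seen so far, and they have polynomial length. Each round consists of polynomially many steps and one application of Lemma 10. ∎

**Corollary 1.** *Every static WS instance $X$ satisfies $\mathrm{OPT}(X)\le h(X)+K$. A partition of $X$ into at most $\mathrm{OPT}(X)+1$ feasible sets can be computed in polynomial time.*

*Proof.* Let all of $X$ arrive before slot 1 and stay forever. SR makes no later reallocation, so each of its stations holds a feasible set. ∎

Additive error zero in polynomial time would imply P = NP, since deciding whether $\mathrm{OPT}(X)=1$ is NP-hard [19].

We now allow clients to share the bandwidth of a station. We use the following result on fully dynamic bin packing with unit movement costs [14, Theorem 1.2], whose lower bound originates in [1]. For every $\delta>0$, one can maintain a packing with at most $(\alpha^*+\delta)\mathrm{OPT}+O(\delta^{-2})$ bins using $O(\delta^{-2})$ amortized moves per update. No factor below $\alpha^*$ is possible with a constant additive term and a constant amortized number of moves.

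**Theorem 2.** *Consider SA with integer laxities and reallocation cost $1/w_c$.*

1. *If every bandwidth is a power of $1/2$, there is a protocol with amortized ratio $O(1)$ and $S(t)\le V(C(t))+O(1)$.*
2. *For arbitrary bandwidths and every $\varepsilon>0$, there is a protocol with amortized ratio $O_\varepsilon(1)$ and $S(t)\le(\alpha^*+\varepsilon)\,\mathrm{OPT}(C(t))+O_\varepsilon(1)$. No deterministic protocol with constant amortized ratio and constant additive term achieves a factor below $\alpha^*$.*

*Proof.* The lower bound is the cited one, with all laxities equal to 1 and one update per slot.

For the upper bounds, say that an integer $y$ *follows* a real $x$ if both start at 0 and $y$ moves one unit towards $x$ whenever $|y-x|\ge1$. Each move reduces $|y-x|$ by 1, so the number of moves is at most the total variation of $x$.

Suppose the bandwidths have been rounded up to a set of values with finite sum. For each value $v$, run a copy of SR on the clients with that value, and let $h_v$ be their current weight. Each station of this copy is hosted in a *share* of size $v$ of the bandwidth of a real station. Moving a share costs at most 1.

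For each $v$ we keep $K+2$ permanent shares. Their total size is bounded, so they are placed once and for all on a bounded number of real stations. We also keep $\max\{0,y_v-1\}$ *movable* shares, where $y_v$ follows $h_v$. This number lies between $h_v-2$ and $h_v$, so by Theorem 1 there are enough shares. When an occupied share is deleted, its clients move to an unused share, at cost at most 1. The number of creations and deletions of movable shares is at most the total weight of the updates. It remains to pack the movable shares with a constant amortized number of moves per creation or deletion.

*Part 1.* No rounding is needed. We lay the movable shares along the half-line in order of size, in the spirit of [4], and treat each interval $[n,n+1)$ as a station. For $l\ge-1$, let $V_l$ be the total size of the movable shares smaller than $2^{-l}$. For $l\ge0$, let $z_l$ follow $2^lV_l$. Place the shares of size $2^{-l}$ in a contiguous row that starts at $(z_l+3)2^{-l}$.

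This row lies between $V_l+2^{1-l}$ and $V_{l-1}+2^{2-l}$. Hence the rows are disjoint and end before $V_{-1}+4\le V(C(t))+4$. No share crosses an integer, because each is aligned to its size.

Deleting a share, or changing some $z_l$ by one, requires at most one move within a row. Creating or deleting a share of size $2^{-i}$ changes the numbers $2^lV_l$ by $\sum_{0\le l<i}2^{l-i}<1$ in total. So there are at most two moves per creation or deletion, amortized.

*Part 2.* Let $\delta$ be a small constant multiple of $\varepsilon$. Call a client *narrow* if $b_c\le\delta$, and *wide* otherwise. Round narrow bandwidths up to the values $\delta(1+\delta)^{-i}$, $i\ge0$.

For wide clients we use linear grouping [11] in epochs. Let $P$ be their weight at the start of an epoch. Greedily choose values $\delta=v_0<v_1<\dots<v_d=1$, with $d\le\delta^{-2}+1$, so that the clients with bandwidth strictly between two consecutive values weigh at most $\delta^2P$. Round wide bandwidths up to these values. As soon as the wide updates in the epoch have weight $U>\delta^2P$, start a new epoch and rebuild all wide copies and shares. This amounts to extra updates and reallocations of weight $O(P+U)=O(U/\delta^2)$.

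Pack the movable shares with the algorithm of [14]. With $X=C(t)$, it suffices to show that they fit in $(1+O(\delta))\,\mathrm{OPT}(X)+O(\delta^{-2})$ bins.

For every $x$, the number of wide movable shares of size at least $x$ exceeds the weight of the wide clients with $b_c\ge x$ by at most $2\delta^2P$. Put the largest $\lceil2\delta^2P\rceil$ wide shares (or all, if there are fewer) in separate bins. Since $\mathrm{OPT}(X)\ge V(X)\ge\delta(1-\delta^2)P$, this takes $O(\delta)\,\mathrm{OPT}(X)+1$ bins. The remaining wide shares can be matched fractionally to wide clients of at least their size, with each client $c$ receiving at most $1/w_c$.

Averaging the periodic schedules of an optimal partition over time gives a fractional bin packing of value $\mathrm{OPT}(X)$ that covers each client $c$ at least $1/w_c$ times. Substituting the matched shares gives a solution of the configuration linear program for those shares, of value at most $\mathrm{OPT}(X)$. That program has at most $d$ constraints, so rounding up an optimal basic solution uses at most $\mathrm{OPT}(X)+d$ bins.

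Add the narrow shares to these bins by First Fit. If a new bin is opened, then all bins but one are more than $1-\delta$ full. Their contents have total size at most $(1+\delta)V(X)\le(1+\delta)\,\mathrm{OPT}(X)$. This proves the required bound. ∎

## 6 Conclusions and Future Work

For Windows Scheduling with weighted reallocation cost charged to arrivals and departures, a constant reallocation ratio suffices to stay within one station of the current optimum. No finite ratio lets a deterministic protocol match the optimum. With arbitrary bandwidths and constant amortized ratio, the best asymptotic station ratio equals that of dynamic bin packing with unit costs.

Several questions remain. Our bound on $\beta$ is of order $W\cdot W!$ for an already very large $W$, so we report no simulations. It would be valuable to obtain small additive overhead with a small ratio. Theorem 2 is amortized, and we have not proved it event by event. Finally, our pool may move many light clients in response to one heavier update. It is therefore open whether constant additive overhead is also possible, for arbitrary laxities, with the constant number of moves per update considered in [10].
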